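# Learning Identification with Nonstationary Inputs of Unit-Root Type

Claude

*Autonomous unpublished manuscript*

**Abstract**—A necessary and sufficient condition is obtained for the convergence of learning identification (the normalized LMS algorithm) with inputs of unit-root type. Such an input is produced from independent log-concave innovations, for example Gaussian or uniform ones, by a filter with finitely many singularities of arbitrary real orders on the unit circle. Integrated, seasonal, and fractional models are included.

The orders determine growth exponents $H_1\ge H_2\ge\cdots$. With noise-free measurements, a weighting function of length $N\ge2$ is identified almost surely, whatever its value, if and only if $\kappa=1-H_1-H_2+2H_N\ge0$. When $\kappa>0$, the time required for accuracy $\varepsilon$ is at most $(\ln\varepsilon^{-1})^{1/\kappa+o(1)}$. This exponent is exact for almost every error-correcting coefficient and weighting function.

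With independent measurement noise having all moments, the method remains strongly consistent at a constant coefficient if $\kappa\ge0$ and $H_1+\cdots+H_N>1$. Apart from one boundary case, these conditions are also necessary.

## I. Introduction

A system in normal operation is often driven by a signal whose level or seasonal pattern wanders. Nagumo and Noda[1] recommended their learning method, which applies Kaczmarz's projection[2] at each sampling instant, partly because it does not require a stationary input. Their convergence condition, however, contains the unknown error vector. It does not tell which nonstationary inputs are admissible.

Exponential convergence was later established for persistently exciting inputs,[3] for ergodic inputs,[4] and under a uniform stochastic excitation condition.[5] Stability theory for nonstationary data has recently been extended to momentum methods.[6] Deterministic conditions weaker than persistent excitation are also known.[7] The standard nonstationary models of time series analysis are not stationary or ergodic, and their normalized input vectors in general lose all uniform excitation. For least squares estimation in such models, a complete theory was given by Lai and Wei[8] and by Chan and Wei.[9] No counterpart appears to be available for the learning method.

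In the present paper, the convergence of the learning method is decided for all these models and their fractional extensions,[10] assuming log-concave innovations and a shaping filter started from rest. The answer is a single inequality. It shows, for example, that a fractionally integrated input identifies systems of every length exactly when its order is at most $3/2$.

## II. Principle of the Criterion

Let $N\ge2$. The unknown system is

$$y_j=(\mathbf w,\mathbf x_j),\qquad \mathbf x_j\triangleq\operatorname{col.}(x_{j-1},\dots,x_{j-N})\qquad(j\ge N+1).\tag{1}$$

The "fundamental method" starts from $\mathbf v_{N+1}=0$ and puts

$$\mathbf v_{j+1}=\mathbf v_j+\alpha\{y_j-(\mathbf v_j,\mathbf x_j)\}\frac{\mathbf x_j}{\|\mathbf x_j\|^2}\qquad(0<\alpha<2).\tag{2}$$

Write $\mathbf u_j=\mathbf w-\mathbf v_j$ and $\boldsymbol\phi_j=\mathbf x_j/\|\mathbf x_j\|$. Then

$$\mathbf u_j=\Phi(j,a)\mathbf u_a,\qquad \Phi(j,a)\triangleq X_{j-1}\cdots X_a,\qquad X_j\triangleq I-\alpha\boldsymbol\phi_j\boldsymbol\phi_j'.\tag{3}$$

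For $\mathbf w\neq0$, the normalized error $e_j=\|\mathbf u_j\|/\|\mathbf w\|$ is nonincreasing. The first $j$ with $e_j\le\varepsilon$ is denoted by $j(\varepsilon)$.

The input is zero for $t\le0$, and thereafter

$$x_t=\sum_{s=1}^tf_{t-s}\nu_s,\qquad F(z)\triangleq\sum_{i\ge0}f_iz^i=G(z)\prod_{k=1}^K(1-\zeta_kz)^{-d_k}.\tag{4}$$

It is said to be of "unit-root type" if the following conditions hold. They are assumed throughout, except in Section IV-C.

1. The $\nu_s$ are independent and have mean zero, variance one, and log-concave densities.
2. The $\zeta_k$ are distinct points of the unit circle and the orders $d_k$ are real. Nonreal points occur in conjugate pairs of equal order.
3. $G$ has real coefficients, is analytic in a neighborhood of the closed unit disk, and does not vanish at $0$ or at any $1/\zeta_k$.

Since $f_0\ne0$, every vector $(x_1,\dots,x_t)$ has a density. In particular, (2) is almost surely well defined.

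For each $k$, take the nonnegative terms of the sequence

$$d_k-\tfrac12,\quad d_k-\tfrac32,\quad d_k-\tfrac52,\quad\cdots.\tag{5}$$

Let their number be $m_k$, and let $M=\sum m_k$. Arrange all these terms, with repetitions, as $H_1\ge\cdots\ge H_M$, and put $H_i=0$ for $i>M$. The $H_i$ are called the "growth exponents," and

$$\kappa\triangleq1-H_1-H_2+2H_N\tag{6}$$

is called the "learning exponent."

The following geometrical picture motivates (6); the proofs are given in the Appendixes. The distribution of $\mathbf x_j$ has principal axes of lengths about $j^{H_1},\dots,j^{H_N}$. A typical step therefore removes a fraction $j^{2H_N-2H_1}$ of the error along the shortest axis. If $H_1>H_2$, however, the largest component of the input is real and passes through zero from time to time. During a fraction $j^{H_2-H_1}$ of the steps it is no larger than the second component, and the fraction removed rises to $j^{2H_N-2H_2}$. These rare steps dominate, and give an average of $j^{\kappa-1}$ per step.

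## III. Convergence and Identification Time of the Fundamental Method

**Theorem 1.** *Let the input be of unit-root type, $N\ge2$, and $0<\alpha<2$.*

*(a) If $\kappa\ge0$, then almost surely $\mathbf v_j\to\mathbf w$ for every $\mathbf w$.*

*(b) If $\kappa<0$, then almost surely the vectors $\mathbf w$ for which $\mathbf v_j\to\mathbf w$ form a proper subspace. Hence, for Lebesgue-almost every $\mathbf w$, the identification fails with probability one.*

**Theorem 2.** *Under the same assumptions, let $\eta>0$.*

*(a) If $\kappa>0$, then for each $\alpha$, almost surely,*

$$e_j\le\exp(-j^{\kappa-\eta})\quad\text{for all large }j\text{ and all }\mathbf w\ne0.\tag{7}$$

*(b) If $\kappa\ge0$, then for Lebesgue-almost every $(\alpha,\mathbf w)$, almost surely,*

$$e_j\ge\exp(-j^{\kappa+\eta})\quad\text{for all large }j.\tag{8}$$

*Consequently, if $\kappa>0$, then for almost every $(\alpha,\mathbf w)$, almost surely,*

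$$j(\varepsilon)=(\ln\varepsilon^{-1})^{1/\kappa+o(1)}\qquad(\varepsilon\to0).\tag{9}$$

These theorems are proved in Appendixes III and IV. Some consequences are listed in Table I, whose last column follows from Theorem 3 below.

**TABLE I**
Lengths $N\ge2$ for Which the Fundamental Method Converges

| Shaping filter $F$ | $\kappa$ | Without noise | With noise |
|---|---|---|---|
| All orders below $1/2$ | $1$ | all | none |
| $(1-z)^{-1}$ | $1/2$ | all | none |
| $(1-z)^{-d}$, $\frac12\le d\le\frac32$ | $\frac32-d$ | all | none |
| $(1-z)^{-d}$, $d>\frac32$ | $0$ if $N=2$, then negative | $N=2$ | $N=2$ |
| $(1-z^2)^{-1}$ | $1$ if $N=2$, then $0$ | all | none |
| $(1-z^q)^{-1}$, $q\ge3$ | $1$ if $N\le q$, then $0$ | all | $N\ge3$ |
| $(1-z)^{-1}(1-z^{12})^{-1}$ | $0$ if $N\le13$, then $-1$ | $N\le13$ | $N\le13$ |

For a rational filter without poles in the open unit disk, Theorem 1 takes a simple form. If all poles on the unit circle are simple, every length is identified. Otherwise, let their highest multiplicity be $\mu\ge2$. Let $r$ of them have multiplicity $\mu$, and let $r'$ have multiplicity $\mu-1$. The greatest length that is identified is then

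$$N^*=\begin{cases}r&(r\ge2),\\ r'+2&(r=1).\end{cases}\tag{10}$$

The failure for $\kappa<0$ is not caused by lack of information. Any $N$ consecutive input vectors are almost surely linearly independent, so that $N$ outputs determine $\mathbf w$.

The usual approximation by eigenvalue spread does not give the criterion either. It replaces $E\boldsymbol\phi_j\boldsymbol\phi_j'$ by $E\mathbf x_j\mathbf x_j'/E\|\mathbf x_j\|^2$, which puts $H_1$ in place of $H_2$ in (6). It would predict a critical order of $1$ instead of $3/2$.

## IV. Some Modifications of the Problem

### A. Noisy Measurements

Let $y_j$ in (2) be replaced by $y_j+\omega_j$. The $\omega_j$ are independent, identically distributed, and independent of the input. They have mean zero, positive variance, and finite moments of all orders. The coefficient $\alpha$ is still constant. Put $S=H_1+\cdots+H_N$.

**Theorem 3.** *Let the input be of unit-root type, $N\ge2$, and $0<\alpha<2$, with noise as above.*

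*(a) If $\kappa\ge0$ and $S>1$, then almost surely $\mathbf v_j\to\mathbf w$ for every $\mathbf w$.*

*(b) Suppose that $S<1$, or that $S=1$ and at most two of the $d_k$ belong to $\{\frac12,\frac32,\dots\}$. Then, for every $\mathbf w$, the identification fails with probability one.*

*(c) If $\kappa<0$, it fails with probability one for almost every $\mathbf w$.*

The proof is given in Appendix V. In particular, when no order is half an odd integer, the exact condition for consistency is

$$H_1+H_2-2H_N\le1<H_1+\cdots+H_N.\tag{11}$$

Thus, for $N\ge3$, a seasonal random walk of period three or more removes the noise without averaging or a decreasing coefficient. A period of one or two does not.

### B. Variable Coefficient and Repeating Method

When $\kappa<0$, Appendix III provides a fixed unit vector $\mathbf h$ with $\sum(\mathbf h,\boldsymbol\phi_j)^2<\infty$ almost surely. Fix $\bar\alpha<2$. By Lemma 2, a run started sufficiently late with error $\mathbf h$ keeps its error within $1/2$ of $\mathbf h$ forever. This holds for every sequence of coefficients in $[0,\bar\alpha]$, even one chosen with knowledge of the future.

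The "repeating method"[1] makes $l$ passes through the latest $m$ input vectors at each step. For fixed $l$ and $m$, each vector is used at most $lm$ times, so the same failure occurs when $\kappa<0$. When $\kappa\ge0$, the proof of Lemma 1 applies with $lm$ times as many adjustments in each window, and the method converges. A fixed number of repetitions therefore leaves the criterion for convergence from all starting times unchanged.

### C. Explosive Inputs

To complete the rational case, retain condition 1, and let $F$ be real and rational, with $F(0)$ finite and nonzero and with a pole in the open unit disk. Among its poles of least modulus $1/\varrho$, let those of highest multiplicity $\mu$ be $1/(\varrho\zeta_k)$, $k=1,\dots,r$. Partial fractions give

$$f_i=\varrho^ii^{\mu-1}\Big\{\sum_k\gamma_k\zeta_k^i+O(1/i)\Big\},\qquad\gamma_k\ne0.$$

Since $\nu_s=O(s)$ almost surely,

$$x_t=\varrho^tt^{\mu-1}\Big\{\sum_{k=1}^rZ_k\zeta_k^t+O(1/t)\Big\},\qquad Z_k=\gamma_k\sum_{s\ge1}\nu_s(\varrho\zeta_k)^{-s}.\tag{12}$$

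Each $Z_k$ is almost surely nonzero because $\nu_1$ has a density.

If $N\le r$, the nonsingularity of Vandermonde matrices shows that $\xi_t$ in Lemma 1, with $n=r$, is eventually bounded below by a positive number. The method then converges exponentially.

If $N>r$, the same nonsingularity shows that $\|\mathbf x_j\|$ is of exact order $\varrho^jj^{\mu-1}$. The normalized coefficient vector $\mathbf h$ of $\prod(1-\zeta_kz)$ then satisfies $(\mathbf h,\boldsymbol\phi_j)=O(1/j)$, and the method fails as in Appendix III-A. Hence $N^*=r$.

## V. Conclusion

For inputs of unit-root type with log-concave innovations, noise-free learning identification was shown to converge exactly when the learning exponent is nonnegative. When it is positive, the same exponent governs the identification time. A second inequality determines when the growth of the input also removes independent measurement noise.

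Three matters remain unsettled. The lower bound (8) was proved for almost every coefficient, and not for a prescribed value such as $\alpha=1$. Theorem 3 omits the case in which $\kappa\ge0$, $S=1$, and three or more orders belong to $\{\frac12,\frac32,\dots\}$. Innovations without a log-concave density were not treated.

## Appendix I
## Estimates for an Arbitrary Input

In this Appendix the $\boldsymbol\phi_j$ are arbitrary unit vectors. Put $r_j=(\mathbf u_j,\boldsymbol\phi_j)$, so that

$$\|\mathbf u_{j+1}\|^2=\|\mathbf u_j\|^2-\alpha(2-\alpha)r_j^2.\tag{13}$$

The first two lemmas are forms of standard excitation[3] and energy[11] estimates.

**Lemma 1.** *For a window length $n$, define*

$$\xi_t\triangleq\min_{\|\mathbf p\|=1}\sum_{i=t-n+2}^{t+1}(\mathbf p,\boldsymbol\phi_i)^2.\tag{14}$$

*Then*

$$\|\Phi(j,a)\|\le\exp\Big\{-\frac{\alpha(2-\alpha)}{8n^3}\sum_{t=a+n-2}^{j-2}\xi_t\Big\}.\tag{15}$$

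*Proof:* Let a window begin at $b$. For $i$ in the window,

$$(\mathbf u_b,\boldsymbol\phi_i)=r_i+\alpha\sum_{b\le s<i}r_s(\boldsymbol\phi_s,\boldsymbol\phi_i).$$

Hence $\xi_t\|\mathbf u_b\|^2\le4n^2\sum r_i^2$, the sum being over the window. By (13), the window multiplies the norm by at most $\exp\{-\alpha(2-\alpha)\xi_t/(8n^2)\}$. Windows whose indices are congruent modulo $n$ are disjoint, and one residue class carries at least $1/n$ of the sum in (15). ∎

**Lemma 2.** *For any $\mathbf h$ and any coefficients $0\le\alpha_i<2$,*

$$\|\mathbf u_j-\mathbf h\|^2\le\|\mathbf u_a-\mathbf h\|^2+\sum_{i=a}^{j-1}\frac{\alpha_i}{2-\alpha_i}\delta_i^2,\qquad\delta_i\triangleq(\mathbf h,\boldsymbol\phi_i).\tag{16}$$

*Proof:* The increase of $\|\mathbf u_i-\mathbf h\|^2$ at step $i$ is $-\alpha_i(2-\alpha_i)r_i^2+2\alpha_ir_i\delta_i$. Maximize over $r_i$. ∎

The next lemma limits the speed of convergence even when $\sum\delta_i^2$ is large. The use of a complex parameter and subharmonicity to bound matrix products from below goes back to Herman.[12]

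**Lemma 3.** *Let $\|\mathbf h\|=1$ and $D_j=1+\sum_{i=N+1}^{j-1}\delta_i^2$. For each compact interval $J\subset(0,2)$,*

$$\int_J\ln\frac1{\|\Phi(j,N+1)\|}\,d\alpha\le C_JD_j,\tag{17}$$

*where $C_J$ depends only on $J$.*

*Proof:* Put $z=1-\alpha$ and $\psi(z)=\mathbf h'\Phi(j,N+1)\mathbf h$. For complex $z$, each $X_i$ is normal with eigenvalues $1$ and $z$. Thus $\psi$ is a polynomial bounded by one in the unit disk. At $z_0=1-1/(4D_j)$, Lemma 2 gives $\psi(z_0)\ge1/2$.

Let $z_i$ be the zeros of $\psi$ in the open disk. Division by their Blaschke product gives

$$U(z)\triangleq-\ln|\psi(z)|=U_0(z)+\sum_i\Gamma(z,z_i),$$

where $U_0\ge0$ is harmonic and

$$\Gamma(z,z')=\ln\left|\frac{1-\bar z'z}{z-z'}\right|=\frac12\ln\Big\{1+\frac{(1-|z|^2)(1-|z'|^2)}{|z-z'|^2}\Big\}.$$

This formula yields

$$\Gamma(z_0,z')\ge\tfrac18(1-z_0)(1-|z'|),\qquad\int_J\Gamma(1-\alpha,z')\,d\alpha\le C_J(1-|z'|).$$

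Harnack's inequality gives $U_0(1-\alpha)\le C_JU_0(z_0)/(1-z_0)$ on $J$. Adding these estimates,

$$\int_JU(1-\alpha)\,d\alpha\le\frac{C_JU(z_0)}{1-z_0}\le C_JD_j,$$

with $C_J$ enlarged as needed. Finally, $|\psi|\le\|\Phi\|$. ∎

## Appendix II
## Structure of the Input

Let $\mathcal F_m$ be generated by $\nu_1,\dots,\nu_m$, and let $P_m$ and $E_m$ denote conditioning on it. Positive constants $c,C$ may change from line to line. They never depend on time, on $m$, or on the realization. Under $P_m$, the meaning of "large $t$" may depend on $m$ and $\nu_1,\dots,\nu_m$.

Two published facts are used.

First, linear images of the innovations are log-concave. A log-concave vector $Z$ with mean $\bar Z$ and nonsingular covariance $R$ has a density $\varphi$ satisfying[13]

$$\varphi\le\frac{C}{\sqrt{\det R}},\qquad \varphi(z)\ge\frac{c}{\sqrt{\det R}}\quad\text{if }\|R^{-1/2}(z-\bar Z)\|\le c,\tag{18}$$

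with constants depending only on the dimension. Moreover,

$$P\{\|Z-\bar Z\|>\lambda\sqrt{\operatorname{tr}R}\}\le e^{1-\lambda}.\tag{19}$$

Second, by singularity analysis,[14] the $j$th coefficient of $G(z)\prod(1-\zeta_kz)^{-\beta_k}$, for real $\beta_k$, is

$$\sum_k\zeta_k^jj^{\beta_k-1}\{\gamma_k+o(1)\}\tag{20}$$

up to an exponentially small term. Here $\gamma_k\ne0$ whenever $\beta_k>0$.

### A. Components

The input is separated into components in the manner of Chan and Wei.[9] Let $B$ be the backward shift and $A(z)=\prod(1-\zeta_kz)^{m_k}$. Define

$$b(t)=A(B)x_t,\qquad a_{k,i}(t)=\big[A(B)(1-\zeta_kB)^{i-m_k}\big]x_t\quad(i\ge0).\tag{21}$$

The expression in brackets is a polynomial in $B$, and $(1-\zeta_kB)a_{k,i}=a_{k,i+1}$.

For $i<m_k$, the variable $a_{k,i}$ is called a "growing component," with exponent $d_k-\frac12-i$. For $i\ge m_k$, it is a combination of delayed values of $b$.

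Put $L=M+2N-1$. By partial fractions, the $M$ polynomials defining the growing components, together with $A(z)z^r$ for $0\le r\le2N-2$, form a basis of the polynomials of degree less than $L$. Hence the list consisting of the growing components, in decreasing order of exponent, and of $b(t),\dots,b(t-2N+2)$ is a fixed invertible transform of $(x_t,\dots,x_{t-L+1})$.

Divide the $i$th entry of this list by

$$\sigma_i(t)=\begin{cases}t^{H_i}&(H_i>0),\\ \sqrt{\ln(t+2)}&(H_i=0,\ i\le M),\\ 1&(i>M).\end{cases}\tag{22}$$

Replace each conjugate pair by its real and imaginary parts. The resulting vector is denoted by $Y_t\in\mathbb R^L$.

**Lemma 4.** *There is a positive definite matrix $\Sigma$ such that, for every fixed $m\ge0$, $E_mY_t\to0$ and the covariance of $Y_t$ under $P_m$ tends to $\Sigma$.*

*Proof:* Since $d_k-m_k<1/2$ for every $k$, (20) shows that the impulse response of $b$ is square summable. It also shows that a growing component $a_{k,i}$ with exponent $H$ has impulse response

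$$\gamma\zeta_k^jj^{H-1/2}\{1+o(1)\},\qquad\gamma\ne0.\tag{23}$$

The Hermitian covariances are the inner products of these responses, truncated at $j<t$. After normalization, the $o(1)$ terms are negligible by the Schwarz inequality. The limits are as follows.

- Components with different $k$ become orthogonal, by summation by parts.
- For one $k$, the components with positive exponents give the matrix $\gamma\bar\gamma'/(H+H')$. This is positive definite, being the Gram matrix of nonzero multiples of distinct powers on $(0,1)$.
- A growing component with exponent zero has limiting variance $|\gamma|^2$. Its covariance with a component of positive exponent and the same $k$ is $O((\ln t)^{-1/2})$.
- The normalized responses (23) tend weakly to zero in $\ell^2$, so the growing components become orthogonal to the values of $b$.
- The values of $b$ give the Gram matrix of distinct shifts of a nonzero sequence, which is positive definite.

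This proves the case $m=0$. For fixed $s$, the coefficient of $\nu_s$ in $Y_t$ tends to zero, which gives the general case. ∎

**Lemma 5.** *Let $R_t$ be the covariance of $\mathbf x_{t+1}$. For large $t$, its $i$th largest eigenvalue lies between $c\sigma_i(t)^2$ and $C\sigma_i(t)^2$. There is a fixed real unit vector $\mathbf h$ with $\mathbf h'R_t\mathbf h\le C\sigma_N(t)^2$.*

*Proof:* Identify $\mathbf p\in\mathbb C^N$ with $p(z)=\sum p_iz^{i-1}$, so that $\mathbf p'\mathbf x_{t+1}=p(B)x_t$. Let $\ell_1(p),\dots,\ell_L(p)$ be the coordinates of $p$ in the above basis. By Lemma 4, $E|p(B)x_t|^2$ lies between constant multiples of $\sum|\ell_i(p)|^2\sigma_i(t)^2$.

The subspace $\ell_1=\cdots=\ell_{i-1}=0$ has dimension at least $N-i+1$, and on it the form is at most $C\sigma_i^2\|\mathbf p\|^2$. This gives the upper bounds. For $i=N$, the real or imaginary part of a nonzero member gives $\mathbf h$.

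For $i\le M$, the equations $\ell_1=\cdots=\ell_i=0$ remove leading terms from the principal parts of $p/A$. They therefore prescribe $i$ zeros of $p$, counted with multiplicity. Thus $(\ell_1,\dots,\ell_i)$ is injective on the polynomials of degree less than $i$, and on that subspace the form is at least $c\sigma_i^2\|\mathbf p\|^2$. For $i>M$, one has $\sigma_i=1$, and this bound holds on the whole space. The minimax principle completes the proof. ∎

### B. Windows That Excite Every Direction

Put $\rho_t=t^{H_2-H_1}$. By (5), $H_2\ge H_1-1$, so that $1/t\le\rho_t\le1$.

When $H_1>H_2$, label the first component $a(t)=a_{1,0}(t)$. It is real and $\zeta_1=\pm1$, since otherwise its conjugate would have the same exponent.

Let $\tilde Y_t$ be $Y_t$ with its first coordinate divided by $\rho_t$. Let $Q(\tilde Y_t)$ be the product of the $M$ growing components, normalized as in $\tilde Y_t$, and of the determinant

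$$\det[\,b(t-r-s)\,]_{0\le r,s<N}.\tag{24}$$

Then $Q$ is a fixed nonzero real polynomial on $\mathbb R^L$. From now on, $\xi_t$ is defined by (14) with $n=M+N$.

**Lemma 6.** *Suppose $\kappa\ge0$. There are $\eta_0,C>0$ such that, for large $t$ and $t^{-\eta_0}\le\theta\le1/2$, the conditions*

$$\|\tilde Y_t\|\le1/\theta,\qquad|Q(\tilde Y_t)|\ge\theta\tag{25}$$

*imply*

$$\xi_t\ge\theta^C\,\frac{t^{2H_N-2H_2}}{\ln t}=\frac{\theta^Ct^\kappa}{\rho_t\,t\ln t}.\tag{26}$$

*Proof:* The input vectors of the window contain only $x_t,\dots,x_{t-L+1}$. Their norms are therefore at most $C\theta^{-1}t^{H_2}\sqrt{\ln t}$.

For a unit vector $\mathbf p$, let $V$ be the Euclidean norm of the $M+N$ unnormalized outputs $(\mathbf p,\mathbf x_i)$ of the window. It suffices to prove

$$V\ge\theta^Ct^{H_N}.\tag{27}$$

By (25), each factor of $Q$ has modulus at least $\theta^C$. Also, $|q(B)p(B)x_t|\le CV$ for each fixed polynomial $q$ of degree less than $M+N$.

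*Case 1: $H_N=0$.* Take $q=A(z)z^r$ for $0\le r<N$. Then the matrix in (24) maps $\mathbf p$ to a vector of norm at most $CV$. Its entries are at most $1/\theta$ and its determinant is at least $\theta^C$ in modulus. Its least singular value is thus at least $\theta^C$, with a larger $C$, and (27) follows.

In the remaining cases, expand $p(z)=\sum_r\pi_{k,r}(1-\zeta_kz)^r$. For each growing component,

$$\Big|\sum_r\pi_{k,r}\,a_{k,i+r}(t)\Big|=|p(B)a_{k,i}(t)|\le CV.\tag{28}$$

*Case 2: $H_N>0$ and $H_2>H_1-1$.* From $\kappa\ge0$ it follows that $H_N>H_1-1$. The first $N$ components are therefore of the form $a_{k,0}$, with $N$ distinct values of $k$. Since $p$ has degree less than $N$, one of these values has $|\pi_{k,0}|=|p(1/\zeta_k)|\ge c$.

For this $k$ and $i=0$, the first term of (28) has modulus at least $\theta^Ct^{H_N}$. The other terms total at most $C\theta^{-1}t^{\max(H_1-1,0)}\sqrt{\ln t}$. They are negligible if $\eta_0$ is small, which proves (27).

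*Case 3: $H_N>0$ and $H_2=H_1-1$.* Now $\kappa\ge0$ forces $H_2=\cdots=H_N$. The components with this exponent include $a_{1,1}$ and $N-2$ components $a_{k,0}$ with distinct $k\ne1$. By (28), each of the quantities

$$\pi_{1,0}a_{1,1},\qquad\pi_{1,0}a_{1,0}+\pi_{1,1}a_{1,1},\qquad\pi_{k,0}a_{k,0}$$

has modulus at most $C(V+W)$, where $W=\theta^{-1}t^{\max(H_2-1,0)}\sqrt{\ln t}$. All components appearing here have moduli between $\theta^Ct^{H_2}$ and $\theta^{-1}t^{H_2}$. Solving this triangular system,

$$|\pi_{1,0}|+|\pi_{1,1}|+\sum_{k}|\pi_{k,0}|\le\theta^{-C}t^{-H_2}(V+W),$$

where the sum is over the $N-2$ chosen values of $k$. The left side is at least $c$, because a nonzero polynomial of degree less than $N$ cannot have $N$ zeros. The term $W$ is negligible if $\eta_0$ is small, and (27) follows. ∎

## Appendix III
## Proof of the Convergence Criterion

### A. Necessity

Take $\mathbf h$ from Lemma 5. Projection on the two leading eigenvectors of $R_t$, together with (18), gives

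$$P\{\|\mathbf x_{t+1}\|\le r\}\le\frac{Cr^2}{\sigma_1(t)\sigma_2(t)}.$$

Put $\lambda=\sigma_N(t)\ln^2t$. By (19), $|(\mathbf h,\mathbf x_{t+1})|\le\lambda$ except with probability $O(t^{-2})$. Since $\delta_{t+1}^2\le1$, it follows for every value of $\kappa$ that

$$E\delta_{t+1}^2\le Ct^{-2}+\int_{t^{-2}}^1P\{\|\mathbf x_{t+1}\|^2\le\lambda^2/y\}\,dy\le Ct^{-2}+Ct^{\kappa-1}\ln^6t.\tag{29}$$

If $\kappa<0$, then $\sum\delta_j^2<\infty$ almost surely.

For $\alpha\ne1$, the matrix $\Phi(a,N+1)$ is invertible. For $\alpha=1$, its range is the whole hyperplane $\boldsymbol\phi_{a-1}^\perp$. Indeed, consecutive input vectors are almost surely not orthogonal, so each projection maps the preceding hyperplane onto the next.

In either case, some $\mathbf w$ gives $\mathbf u_a=\mathbf h-\delta_{a-1}\boldsymbol\phi_{a-1}$. If $a$ is large, (16) shows that $\|\mathbf u_j-\mathbf h\|\le1/2$ for all $j\ge a$. The subspace of identified vectors is therefore proper. Fubini's theorem gives the rest of Theorem 1(b).

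### B. Sufficiency

Let $\kappa\ge0$. By Lemma 1, it suffices to show that $\sum\xi_t=\infty$ almost surely. A weighted second-moment argument of the Kochen–Stone type[15] is used.

By Lemma 4 and (18), for large $t$ the density of $Y_t$ under $P_m$ is at most $C$. It is at least $c$ on a fixed ball about the origin, of radius at most one. Fix $\theta\le1/2$ so small that the part $\Omega$ of this ball on which $|Q|\ge\theta$ has positive volume. Put $\mathcal E_t=\{\tilde Y_t\in\Omega\}$. Then (26) holds on $\mathcal E_t$, and

$$c\rho_t\le P_m(\mathcal E_t)\le C\rho_t.\tag{30}$$

The next task is to prove that, for large $s<t$,

$$P_m(\mathcal E_s\cap\mathcal E_t)\le C\rho_s\rho_t\,\frac{t}{t-s}.\tag{31}$$

This is trivial if $H_1=H_2$. Otherwise $\mathcal E_t$ implies $|a(t)|\le t^{H_2}$. By (18), it is enough to show that the conditional covariance matrix of $(a(s),a(t))$ has determinant

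$$\Delta\ge c\,s^{2H_1}t^{2H_1}(\tau/t)^2,\qquad\tau=t-s.\tag{32}$$

Let $g_j$ be the impulse response of $a$. By (23) and $g_0\ne0$,

$$c\tau^{2H_1}\le\sum_{j<\tau}g_j^2\le C\tau^{2H_1}\qquad(\tau\ge1).\tag{33}$$

The innovations after time $s$ enter $a(t)$ but not $a(s)$. Hence $\Delta\ge cs^{2H_1}\tau^{2H_1}$. This proves (32) if $H_1\le1$ or $\tau\ge s$.

Now let $H_1>1$ and $\tau<s$. Put $\hat g_j=\zeta_1^jg_j$ and $\beta=H_1-\frac12$. Applying (23) to $a_{1,0}$ and $a_{1,1}$ gives

$$\hat g_j\sim\gamma j^\beta,\qquad\hat g_j-\hat g_{j-1}\sim\beta\gamma j^{\beta-1},$$

where the second constant is determined by summation. Therefore, uniformly in $\tau$,

$$\ln(\hat g_{j+\tau}/\hat g_j)=\{\beta+o(1)\}\ln(1+\tau/j)\qquad(j\to\infty).$$

Take $s/8\le i\le s/4$ and $s/2\le j\le3s/4$. Then $\ln(1+\tau/i)-\ln(1+\tau/j)\ge2\tau/(5s)$, and both logarithms are $O(\tau/s)$. Consequently,

$$|g_{i+\tau}g_j-g_{j+\tau}g_i|\ge c\,s^{2\beta}\,\tau/s.$$

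These are at least $cs^2$ distinct minors of the matrix which expresses $(a(s),a(t))$ in the innovations after time $m$. The Cauchy–Binet formula gives $\Delta\ge cs^{4H_1}(\tau/s)^2$. This proves (32), and hence (31).

For a sufficiently large $t_0$, define

$$Z_n=\sum_{t=t_0}^n\frac{\mathbf 1_{\mathcal E_t}}{\rho_t\,t\ln t}.$$

By (30), $E_mZ_n\ge c\ln\ln n$ for large $n$. By (30), (31), and $\rho_t\ge1/t$,

$$E_mZ_n^2\le C\sum_{t}\frac1{t\ln^2t}+C\sum_{s<t\le n}\frac1{s\ln s}\cdot\frac1{(t-s)\ln(t-s+1)}\le C(\ln\ln n)^2.$$

The Paley–Zygmund inequality gives $P_m\{Z_\infty=\infty\}\ge c$. Since $\kappa\ge0$, (26) then yields

$$P_m\Big\{\sum\xi_t=\infty\Big\}\ge c.$$

The constant does not depend on $m$. By Lévy's zero–one law, the left side tends almost surely to the indicator of the event as $m\to\infty$. The event thus has probability one. By (15), almost surely,

$$\Phi(j,a)\to0\quad(j\to\infty)\qquad\text{for every }a.\tag{34}$$

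This proves Theorem 1(a). ∎

## Appendix IV
## Bounds for the Identification Time

### A. Lower Bound for the Error

Let $\kappa\ge0$. By (29), $ED_j\le Cj^{\kappa+\eta/2}$.

Let $\mathbf w$ be a standard Gaussian vector independent of the input. If $\mathbf p$ is a leading right singular vector of $\Phi=\Phi(j,N+1)$, then $e_j\ge\|\Phi\|\,|(\mathbf p,\mathbf w)|/\|\mathbf w\|$. The logarithm of the last factor has a finite mean depending only on $N$. Lemma 3 therefore gives

$$E\int_J\ln(1/e_j)\,d\alpha\le C_J\,j^{\kappa+\eta/2}.$$

Hence $\sum_k2^{-k(\kappa+\eta)}\ln(1/e_{2^k})$ is almost surely finite for almost every $(\alpha,\mathbf w)$. Since $e_j$ is nonincreasing, $\ln(1/e_j)=o(j^{\kappa+\eta})$. This proves (8).

### B. Upper Bound for the Error

Let $\kappa>0$, and let $T$ be a power of two. If $H_1>H_2$, call $t\in[T,2T]$ "near" when $|a(t)|\le t^{H_2}$. If $H_1=H_2$, call every such $t$ near. Let $O_T$ be the number of near times.

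*Step 1: Few near times violate (25).* Put $\theta=T^{-\eta_1}$, where $0<\eta_1<\eta_0$. By (19), $\|Y_t\|\le\ln^2T$ except with probability $O(T^{-2})$. At a near time, this bound implies $\|\tilde Y_t\|\le2\ln^2T$.

If $|Q|<\theta$, one of its $M+1$ factors is less than $\theta^{1/(M+1)}$ in modulus. Each factor is either a real or complex coordinate, or the determinant (24). Up to sign, the determinant is monic of degree $N$ in $b(t-N+1)$. Thus the part of the ball of radius $2\ln^2T$ on which $|Q|<\theta$ has volume $O(T^{-2\eta_2})$, for some $0<\eta_2<1/2$.

The density of $\tilde Y_t$ is at most $C\rho_T$. The expected number of near times violating (25) is therefore at most $C\rho_TT^{1-2\eta_2}$. By Markov's inequality and the Borel–Cantelli lemma, their number is almost surely at most

$$\rho_TT^{1-\eta_2}\tag{35}$$

for all large $T$.

*Step 2: Near times are frequent.* Put $T_n=2^{n^2}$. It will be shown that, almost surely, for every large $n$ there is an $n'\in[n-\sqrt n,n]$ such that

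$$O_T\ge\frac{\rho_TT}{\ln^3T}\qquad(T=T_{n'}).\tag{36}$$

Only $H_1>H_2$ needs consideration. Write $T=T_n$ and $\mathcal G_n=\mathcal F_{2T_n}$.

For $t\in[T,2T]$, the conditional mean of $a(t)$ given $\mathcal G_{n-1}$ has variance at most $CT_{n-1}T^{2H_1-1}\le C4^{-n}T^{2H_1}$. Let $\mathcal B_n\in\mathcal G_{n-1}$ be the event that all these conditional means are at most $c_1T^{H_1}$ in modulus, where $c_1$ is a small constant. By (19), $\mathcal B_n$ holds almost surely for all large $n$.

Suppose first that $H_1<1$, and condition on $\mathcal G_{n-1}$ within $\mathcal B_n$. By (18) and (33), each time is near with probability between $c\rho_T$ and $C\rho_T$. Conditioning further on $\mathcal F_s$ shows that $s<t$ are both near with probability at most $C\rho_TT^{H_2}(t-s)^{-H_1}$. Thus $O_T$ has mean at least $c\rho_TT$ and second moment at most $C(\rho_TT)^2$. By the Paley–Zygmund inequality, the event $\mathcal A_n$ that $O_T\ge\rho_TT/\ln^3T$ has conditional probability at least $c$.

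Suppose next that $H_1\ge1$. Let $\mathcal A_n$ instead be the event that $\zeta_1^ta(t)$ has opposite signs at $T$ and $2T$. By (33), the conditional covariance of $T^{-H_1}(a(T),a(2T))$ is bounded and has determinant at least $c$. Thus (18) again gives $P(\mathcal A_n\mid\mathcal G_{n-1})\ge c$ on $\mathcal B_n$.

In this second case, the increments of $\zeta_1^ta(t)$ have modulus $|a_{1,1}(t)|$. By (19), they are almost surely at most $T^{H_1-1}\ln^2T$ throughout $[T,2T]$, for all large $n$. Every time in this interval within $\rho_TT/\ln^2T-1$ steps of a change of sign is then near. Since $\rho_TT\ge T^\kappa$, the event $\mathcal A_n$ implies $O_T\ge\rho_TT/\ln^3T$ for large $n$.

In both cases $\mathcal A_n\in\mathcal G_n$. By successive conditioning, the probability that $\mathcal B_{n'}$ holds and $\mathcal A_{n'}$ fails for every $n'\in[n-\sqrt n,n]$ is at most $(1-c)^{\sqrt n-1}$. This is summable, which proves (36).

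*Step 3.* For the values of $T$ in (36), the bound (35) leaves at least $\rho_TT/(2\ln^3T)$ times satisfying (25). By (26),

$$\sum_{t=T}^{2T}\xi_t\ge T^{\kappa-C\eta_1-o(1)}.$$

If $2T_n+2\le j\le2T_{n+1}+2$, then $T_{n'}=j^{1-o(1)}$. Since $\eta_1$ is arbitrarily small, Lemma 1 gives (7). Equation (9) follows from (7) and (8). ∎

## Appendix V
## Effect of Measurement Noise

With noise, (3) becomes

$$\mathbf u_j=\Phi(j,a)\mathbf u_a+\mathbf z(j,a),\qquad\mathbf z(j,a)=-\alpha\sum_{i=a}^{j-1}\frac{\omega_i}{\|\mathbf x_i\|}\Phi(j,i+1)\boldsymbol\phi_i.\tag{37}$$

*Proof of Theorem 3(a):* By Lemma 5 and (18), $P\{\|\mathbf x_j\|\le j^\gamma\}\le Cj^{N\gamma-S}$. Choose $\gamma>0$ with $S-N\gamma>1$. Then almost surely $\|\mathbf x_j\|\ge j^\gamma$ for all large $j$. Fix an input realization with this property and with (34).

Since $X_i^2=I-\alpha(2-\alpha)\boldsymbol\phi_i\boldsymbol\phi_i'$, a telescoping sum gives

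$$\alpha(2-\alpha)\sum_{i=a}^{j-1}\|\Phi(j,i+1)\boldsymbol\phi_i\|^2=N-\operatorname{tr}\Phi(j,a)\Phi(j,a)'\le N.$$

For large $k$ and $p\ge2$, the Marcinkiewicz–Zygmund inequality therefore yields $E\|\mathbf z(j,2^k)\|^p\le C_p2^{-k\gamma p}$, the expectation being over the noise. Take $p>2/\gamma$. A union bound and the Borel–Cantelli lemma show that, almost surely for large $k$,

$$\max_{2^k\le j\le2^{k+1}}\|\mathbf z(j,2^k)\|\le2^{-k\gamma/2}.$$

Since every $\Phi$ is a contraction, division into dyadic blocks gives

$$\sup_{j\ge2^k}\|\mathbf z(j,2^k)\|\le\sum_{k'\ge k}2^{-k'\gamma/2}.$$

Put $a=2^k$ in (37), let $j\to\infty$ using (34), and then let $k\to\infty$. It follows that $\mathbf u_j\to0$.

*Proof of Theorem 3(b):* Put $q_t=1/\{\sigma_1(t)\cdots\sigma_N(t)\}$. The hypothesis implies $\sum q_t=\infty$. Let $\mathcal C_t=\{\|\mathbf x_{t+1}\|\le1\}$, which belongs to $\mathcal F_t$.

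Under $P_m$, the vector $\mathbf x_{t+1}$ has covariance $R_{t-m}$. It is a linear image of $Y_t$, so Lemma 4 gives

$$\|R_{t-m}^{-1/2}E_m\mathbf x_{t+1}\|\le C\|E_mY_t\|\to0.$$

By Lemma 5 and (18), for large $t$,

$$cq_t\le P_m(\mathcal C_t)\le Cq_t.$$

Similarly, $P_s(\mathcal C_t)\le Cq_{t-s}$ for all $s<t$, bounded values of $t-s$ being absorbed in $C$.

Under $P_m$, the number of these events up to time $n$ thus has mean at least $c\sum_{t\le n}q_t$ and second moment at most $C(\sum_{t\le n}q_t)^2$, for large $n$. As in Appendix III-B, the Paley–Zygmund inequality and Lévy's law show that $\|\mathbf x_j\|\le1$ infinitely often, almost surely.

The noise is independent of the input and nondegenerate. Hence $\omega_j/\|\mathbf x_j\|$ almost surely does not tend to zero. On the other hand,

$$\|\mathbf u_{j+1}-\mathbf u_j\|=\alpha\left|(\mathbf u_j,\boldsymbol\phi_j)+\frac{\omega_j}{\|\mathbf x_j\|}\right|.$$

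Therefore $\mathbf u_j$ cannot tend to zero.

*Proof of Theorem 3(c):* By (37), the vectors $\mathbf w$ for which $\mathbf u_j\to0$ form either the empty set or a translate of the proper subspace in Theorem 1(b). The assertion follows from Fubini's theorem. ∎

---

[1] J. Nagumo and A. Noda, "A learning method for system identification," *IEEE Trans. Automatic Control*, vol. AC-12, pp. 282–287, 1967.

[2] S. Kaczmarz, "Angenäherte Auflösung von Systemen linearer Gleichungen," *Bull. Int. Acad. Polon. Sci. Lett. A*, vol. 35, pp. 355–357, 1937.

[3] A. Weiss and D. Mitra, "Digital adaptive filters: Conditions for convergence, rates of convergence, effects of noise and errors arising from the implementation," *IEEE Trans. Information Theory*, vol. IT-25, pp. 637–652, 1979.

[4] R. R. Bitmead and B. D. O. Anderson, "Performance of adaptive estimation algorithms in dependent random environments," *IEEE Trans. Automatic Control*, vol. AC-25, pp. 788–794, 1980.

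[5] L. Guo, "Stability of recursive stochastic tracking algorithms," *SIAM J. Control Optim.*, vol. 32, pp. 1195–1225, 1994.

[6] Y. Jin, X. Zheng, and L. Guo, "Momentum LMS theory beyond stationarity: Stability, tracking, and regret," arXiv:2602.11995, 2026.

[7] N. Barabanov and R. Ortega, "On global asymptotic stability of $\dot x=-\phi(t)\phi^\top(t)x$ with $\phi$ not persistently exciting," *Systems Control Lett.*, vol. 109, pp. 24–29, 2017.

[8] T. L. Lai and C. Z. Wei, "Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters," *J. Multivariate Anal.*, vol. 13, pp. 1–23, 1983.

[9] N. H. Chan and C. Z. Wei, "Limiting distributions of least squares estimates of unstable autoregressive processes," *Ann. Statist.*, vol. 16, pp. 367–401, 1988.

[10] H. L. Gray, N.-F. Zhang, and W. A. Woodward, "On generalized fractional processes," *J. Time Series Anal.*, vol. 10, pp. 233–257, 1989.

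[11] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Processing*, vol. 44, pp. 267–280, 1996.

[12] M. R. Herman, "Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2," *Comment. Math. Helv.*, vol. 58, pp. 453–502, 1983.

[13] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, pp. 307–358, 2007, Section 5.

[14] P. Flajolet and R. Sedgewick, *Analytic Combinatorics*. Cambridge: Cambridge University Press, 2009, Theorem VI.5.
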